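\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bdet}{\hat\beta^{\mathrm{det}}}
\newcommand{\bora}{\hat\beta^{\mathrm{oracle}}}
\newcommand{\op}{\mathrm{op}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{An Elementary Proof of Lasso Universality\\
Under Linearly Dependent Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mesforush and Parhi recently established Gaussian universality of the lasso for designs whose rows and columns are both linearly dependent. Their main theorem states that, at a fixed penalty, the lasso solution is with high probability unique and equal to that of an oracle who knows the support of the signal. We give a short proof from the optimality conditions and elementary moment inequalities. A fixed penalty confines every solution to a deterministic set of boundedly many coordinates, so the Gram matrix only has to be controlled entry by entry. No primal--dual witness, covering argument, or Hanson--Wright inequality is needed. The proof also removes the sparsity assumption, replaces sub-Gaussian tails by twelve moments, and gives a rate.
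\end{abstract}

\section{Introduction}

A basic task in high-dimensional statistics is to recover a vector $\beta^\star\in\R^d$ from
\begin{equation}
y=X\beta^\star+\xi\in\R^n,
\end{equation}
where the design $X\in\R^{n\times d}$ and the noise $\xi\sim\mathcal N(0,\sigma^2I_n)$ are independent. The lasso~\cite{Tib96} estimates $\beta^\star$ by
\begin{equation}\label{eq:lasso}
\hat\beta\in\argmin_{\beta\in\R^d}\Big\{\frac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|_1\Big\},\qquad\lambda>0.
\end{equation}
A property of $\hat\beta$ is called \emph{universal} if it is asymptotically unchanged when $X$ is replaced by a Gaussian matrix with the same first two moments.

Mesforush and Parhi~\cite{MP} study designs $X=AZB$, in which deterministic matrices $A$ and $B$ mix the rows and columns of an i.i.d.\ sub-Gaussian matrix $Z$. They keep $\lambda$ and $\|\beta^\star\|_2$ fixed, let $d/n\to\gamma\in(0,\infty)$, and assume that $S\coloneqq\supp(\beta^\star)$ has $o(n)$ elements. Under an eigenvalue condition and a dual-feasibility condition, they show that with probability tending to one the solution of~\eqref{eq:lasso} is unique and coincides with
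\begin{equation}\label{eq:oracle}
\bora\in\argmin_{\supp(\beta)\subseteq S}\Big\{\frac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|_1\Big\}.
\end{equation}
From this they deduce that the squared error (SE) $\|\hat\beta-\beta^\star\|_2^2$ is universal. Much of their proof is spent controlling the design uniformly over the unit sphere of $\R^S$, whose dimension may grow with $n$. This suggests a question.
\begin{center}
\itshape Does the theorem already follow from entrywise convergence of the Gram matrix?
\end{center}

\subsection{Contributions and Outline}

We show that it does. Put $\Sigma\coloneqq\frac1n\tr(A^\top A)\,B^\top B$. As in~\cite{MP}, the reference point is the deterministic problem
\begin{equation}\label{eq:det}
\bdet\in\argmin_{\supp(\beta)\subseteq S}F(\beta),\qquad
F(\beta)\coloneqq\tfrac12(\beta^\star-\beta)^\top\Sigma(\beta^\star-\beta)+\lambda\|\beta\|_1,
\end{equation}
whose solution we regard as a vector in $\R^d$. Its dual vector
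\begin{equation}
g\coloneqq\Sigma(\beta^\star-\bdet)
\end{equation}
has bounded Euclidean norm. Hence the set $T$ of coordinates at which $|g_j|$ is close to $\lambda$ has bounded size, however large $S$ is. If the Gram matrix of $[X\ y]$ is entrywise close to its mean, then the dual vector of any lasso solution is entrywise close to $g$, and the solution must be supported on $T$. On so few coordinates, entrywise control also gives strict convexity, and therefore uniqueness.

The proof in~\cite{MP}, which is the only earlier one we know of, rests on a proposition and five lemmas. It combines the Hanson--Wright inequality, a separate tail bound for the noise, and three net arguments. It then proves convergence of the oracle estimator, extends that estimator by a primal--dual witness (PDW), and rules out other minimizers. Convergence of the SE in mean uses Vitali's theorem. We replace all of this by the deterministic argument above (Proposition~\ref{prop:det}) and one moment bound (Lemma~\ref{lem:gram}), both proved in full. The resulting theorem is also stronger: it allows any support size, needs only twelve moments, and has failure probability $O(1/n)$ when $d/n\to\gamma$.

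Section~\ref{sec:main} states the results and Section~\ref{sec:examples} gives examples. Sections~\ref{sec:prop} and~\ref{sec:thm} and two short appendices contain the proofs.

\subsection{Related work}

\paragraph{Universality and Dependent Designs.}
For designs with independent entries, see~\cite{BLM,HS}. Structured designs are treated in~\cite{DSL}, and ridge regression with $X=AZB$ in~\cite{MH}. These works concern regimes where the randomness of the estimator persists in the limit, which for~\eqref{eq:lasso} means $\lambda$ of order $n^{-1/2}$. Like~\cite{MP}, we treat only fixed $\lambda$.

\paragraph{Comparison With a Noiseless Lasso.}
For fixed $d$ and $\lambda$, convergence to the population lasso is classical~\cite{KF,Bach}. The closest precedent for our method is van de Geer's comparison of the noisy and noiseless lasso in prediction norm~\cite[Theorems~2.1 and~2.2]{vdG}. We borrow from that analysis the ideas of subtracting the two optimality conditions and of counting the nearly saturated dual coordinates. A similar count bounds the number of selected variables in~\cite{BRT}. Pairing an $\ell^1$ bound with entrywise control of the Gram matrix of $[X\ y]$ is the device of Greenshtein and Ritov~\cite{GR}. For Gaussian designs with diagonal covariance, Lecu\'e and Shang~\cite{LS} obtain sharp error rates without sparsity, also for small $\lambda$.

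\paragraph{Support Identification.}
The PDW method is due to Wainwright~\cite{Wai}, and Javanmard and Montanari~\cite{JM} compare the support of the lasso with that of its noiseless version. The principle we use instead is that a converging dual vector confines the support. Fadili, Malick, and Peyr\'e~\cite{FMP} develop it in fixed dimension, and Proposition~\ref{prop:det} is a dimension-free instance. Uniqueness from linear independence of the columns that can be active is standard~\cite{Tib13}. Our contribution is to see that these ideas together reduce the theorem of~\cite{MP} to a moment bound for scalars. The proofs below do not rely on any cited result.

\subsection{Notation}

For an index set $T$, we write $v_T$ for a subvector, $X_T$ for a set of columns, and $\Sigma_{TT}$ for a principal submatrix. The standard basis vectors are $e_j$. The operator norm of a matrix $Q$ is $\|Q\|_\op$, and $\|Q\|_{\max}\coloneqq\max_{i,j}|Q_{ij}|$. For a random variable $Y$, set $\|Y\|_{L^p}\coloneqq(\E|Y|^p)^{1/p}$. The letter $C$ denotes a constant that may change from line to line and depends only on $\lambda$, $\sigma$, and the constants in the assumptions below.

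\section{Main Universality Results}\label{sec:main}

Our bounds hold for every $n$ and $d$ at which the following assumptions are met. The constants $\alpha,C_A,C_B,K,\kappa>0$ and $\eta\in(0,1)$ are fixed.

\begin{assumption}\label{ass:signal}
The signal is deterministic and $\|\beta^\star\|_2\le\alpha$.
\end{assumption}

\begin{assumption}\label{ass:design}
The design is $X=AZB$. Here $A\in\R^{n\times n}$ and $B\in\R^{d\times d}$ are deterministic, with $\|A\|_\op\le C_A$ and $\|B\|_\op\le C_B$. The entries of $Z$ are independent, with $\E Z_{ij}=0$, $\E Z_{ij}^2=1$, and $\E Z_{ij}^{12}\le K$, and $Z$ is independent of $\xi$.
\end{assumption}

\begin{assumption}\label{ass:eig}
The smallest eigenvalue of $\Sigma_{SS}$ is at least $\kappa$.
\end{assumption}

\begin{assumption}\label{ass:dual}
For every $j\notin S$ we have $|g_j|\le(1-\eta)\lambda$.
\end{assumption}

\begin{remark}\label{rem:compare}
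Assumptions~\ref{ass:eig} and~\ref{ass:dual} are Assumptions~4 and~5 of~\cite{MP}. Assumptions~\ref{ass:signal} and~\ref{ass:design} are weaker than Assumptions~1 and~2 there. Indeed, we do not restrict $|S|$, and the sub-Gaussian bound $\E\exp(Z_{ij}^2/c^2)\le2$ implies $\E Z_{ij}^{12}\le2\cdot6!\,c^{12}$.
\end{remark}

Let $G$ be a matrix of i.i.d.\ standard Gaussians, independent of $\xi$. After enlarging $K$, it satisfies the conditions placed on $Z$. For $W\in\{Z,G\}$, we write $\hat\beta(W)$ and $\bora(W)$ for any measurable choice of solutions under the design $X=AWB$. Note that $\Sigma$ is positive semidefinite and $\|\Sigma\|_\op\le L\coloneqq C_A^2C_B^2$.

\subsection{Sparsity of \texorpdfstring{\eqref{eq:det}}{the deterministic solution} via Karush--Kuhn--Tucker (KKT) conditions}\label{sec:kkt}

Recall that $v\in\lambda\,\partial\|\beta\|_1$ means that $\|v\|_\infty\le\lambda$ and $v_j=\lambda\sign(\beta_j)$ whenever $\beta_j\ne0$. This relation is monotone: if also $v'\in\lambda\,\partial\|\beta'\|_1$, then
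\begin{equation}\label{eq:mono}
(v-v')^\top(\beta-\beta')=\big(\lambda\|\beta\|_1-\beta^\top v'\big)+\big(\lambda\|\beta'\|_1-v^\top\beta'\big)\ge0.
\end{equation}
We have $g\in\lambda\,\partial\|\bdet\|_1$. On $S$ this is the KKT condition for~\eqref{eq:det}, and off $S$ it follows from Assumption~\ref{ass:dual}. Since $F(\bdet)\le F(0)\le L\alpha^2/2$ and $\|\Sigma v\|_2^2\le L\,v^\top\Sigma v$ for all $v$,
\begin{equation}\label{eq:detbounds}
\|\bdet\|_1\le\frac{L\alpha^2}{2\lambda},\qquad\|g\|_2^2\le2L\,F(\bdet)\le L^2\alpha^2.
\end{equation}
Thus the set $T\coloneqq\{j:|g_j|>(1-\eta)\lambda\}$ satisfies
\begin{equation}\label{eq:T}
\supp(\bdet)\subseteq T\subseteq S,\qquad|T|\le m\coloneqq\frac{L^2\alpha^2}{(1-\eta)^2\lambda^2}.
\end{equation}

\subsection{Universality Results}

The data enter the argument only through the entrywise error
\begin{equation}\label{eq:eps}
\varepsilon\coloneqq\max\Big\{\big\|\tfrac1nX^\top X-\Sigma\big\|_{\max},\
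\big\|\tfrac1nX^\top y-\Sigma\beta^\star\big\|_\infty,\
\big|\tfrac1n\|y\|_2^2-\beta^{\star\top}\Sigma\beta^\star-\sigma^2\big|\Big\}.
\end{equation}
Our first result involves no probability.

\begin{proposition}\label{prop:det}
Let $\Sigma$ be any positive semidefinite matrix with $\|\Sigma\|_\op\le L$, and let Assumptions~\ref{ass:signal}, \ref{ass:eig}, and~\ref{ass:dual} hold. There are constants $\varepsilon_0,R>0$, depending only on $L,\alpha,\sigma,\lambda,\kappa,\eta$, such that for all $X\in\R^{n\times d}$ and $y\in\R^n$:
\begin{enumerate}
\item[(i)] If $\varepsilon\le\varepsilon_0$, then~\eqref{eq:lasso} has exactly one solution, and it is supported on $T$.
\item[(ii)] Whatever the value of $\varepsilon$, every solution satisfies $\|\hat\beta-\bdet\|_1\le R\varepsilon/\varepsilon_0$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:signal}--\ref{ass:dual} hold and let $W\in\{Z,G\}$. With probability at least $1-Cd^2/n^3$, problems~\eqref{eq:lasso} and~\eqref{eq:oracle} have unique solutions and
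\[
\hat\beta(W)=\bora(W).
\]
\end{theorem}

\begin{corollary}\label{cor:se}
Let Assumptions~\ref{ass:signal}--\ref{ass:dual} hold and put $\rho\coloneqq d^{1/3}n^{-1/2}$. Then, for $W\in\{Z,G\}$,
\begin{gather}
\E\|\hat\beta(W)-\bdet\|_1^6\le C\rho^6,\label{eq:l1}\\
\E\Big|\|\hat\beta(Z)-\beta^\star\|_2^2-\|\hat\beta(G)-\beta^\star\|_2^2\Big|\le C(\rho+\rho^2).\label{eq:se}
\end{gather}
Both bounds hold for $\bora$ in place of $\hat\beta$, even without Assumption~\ref{ass:dual}.
\end{corollary}

When $d/n\to\gamma$, all of these error bounds tend to zero. By Remark~\ref{rem:compare}, Theorem~\ref{thm:main} therefore contains~\cite[Theorem~1]{MP}, and Corollary~\ref{cor:se} contains~\cite[Proposition~1 and Corollaries~1 and~2]{MP}.

\section{Instantiations of the Universality Results}\label{sec:examples}

We revisit two settings from~\cite[Section~3]{MP}, with $d/n\to\gamma$. Neither is used in the proofs.

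\subsection{Orthogonal Transforms With Dense Signals}

If $B$ is an orthogonal matrix times a diagonal matrix, then $\Sigma$ is diagonal. Assumption~\ref{ass:dual} holds because $g$ vanishes off $S$, and Assumption~\ref{ass:eig} says that $\Sigma_{jj}\ge\kappa$ for $j\in S$. Problem~\eqref{eq:det} is solved by soft thresholding, so under Assumptions~\ref{ass:signal}--\ref{ass:eig} the bound~\eqref{eq:l1} gives
\[
\|\hat\beta-\beta^\star\|_2^2=\sum_{j\in S}\min\big\{|\beta_j^\star|,\lambda/\Sigma_{jj}\big\}^2+o_{\mathbb P}(1).
\]
This formula and the uniqueness of $\hat\beta$ remain valid for $|S|>n$, although $X_S$ then has a nontrivial kernel.

\subsection{Random Mixing Matrices}

Let $(A,B,\beta^\star)$ be random and independent of $(W,\xi)$. Let $\mathcal G_n$ be the event that this triple meets the assumptions with given constants. By conditioning on the triple, the conclusion of Theorem~\ref{thm:main} fails with probability at most $\mathbb P(\mathcal G_n^c)+Cd^2/n^3$. For $|S|=o(n)$, it is checked in~\cite{MP} that $\mathbb P(\mathcal G_n)\to1$ for scaled Gaussian and for randomly rotated mixing matrices.

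\section{Proof of Proposition~\ref{prop:det}}\label{sec:prop}

\begin{proof}
Set $R\coloneqq1+(2L\alpha^2+\sigma^2+1)/(2\lambda)$ and choose $\varepsilon_0\in(0,1]$ such that
\[
R\big(\sqrt{L\varepsilon_0}+\varepsilon_0\big)<\eta\lambda\qquad\text{and}\qquad\varepsilon_0<\kappa/m.
\]
The lasso objective is continuous and coercive, so it has a minimizer. Let $\hat\beta$ be any minimizer and put $u\coloneqq\hat\beta-\bdet$. Comparing $\hat\beta$ with $0$ gives $2\lambda\|\hat\beta\|_1\le\|y\|_2^2/n\le L\alpha^2+\sigma^2+\varepsilon$. Together with~\eqref{eq:detbounds}, this yields
\begin{equation}\label{eq:ball}
1+\|\hat\beta\|_1+\|\bdet\|_1\le R\max\{1,\varepsilon\}.
\end{equation}
This proves (ii) when $\varepsilon>\varepsilon_0$, so from now on let $\varepsilon\le\varepsilon_0$.

\emph{Support.} The KKT condition for~\eqref{eq:lasso} is $\hat g\coloneqq\frac1nX^\top(y-X\hat\beta)\in\lambda\,\partial\|\hat\beta\|_1$. By~\eqref{eq:eps} and~\eqref{eq:ball},
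\[
\hat g=\Sigma(\beta^\star-\hat\beta)+w=g-\Sigma u+w,\qquad\text{where }\|w\|_\infty\le\varepsilon\big(1+\|\hat\beta\|_1\big)\le R\varepsilon.
\]
Monotonicity~\eqref{eq:mono} says that $(\hat g-g)^\top u\ge0$, so
\begin{equation}\label{eq:basic}
u^\top\Sigma u\le w^\top u\le R\varepsilon\|u\|_1\le R^2\varepsilon.
\end{equation}
Therefore
\[
\|\hat g-g\|_\infty\le\|\Sigma u\|_2+\|w\|_\infty\le R\big(\sqrt{L\varepsilon}+\varepsilon\big)<\eta\lambda.
\]
If $\hat\beta_j\ne0$, then $|\hat g_j|=\lambda$, and hence $|g_j|>(1-\eta)\lambda$. Thus every minimizer is supported on $T$.

\emph{Uniqueness and error.} For $v\ne0$ supported on $T$, Assumption~\ref{ass:eig} and~\eqref{eq:T} give
\begin{equation}\label{eq:curv}
v^\top\Sigma v\ge\kappa\|v\|_2^2\ge\frac\kappa m\|v\|_1^2>\varepsilon_0\|v\|_1^2.
\end{equation}
Hence $\frac1n\|Xv\|_2^2\ge v^\top\Sigma v-\varepsilon\|v\|_1^2>0$. The lasso objective is thus strictly convex on a subspace containing all its minimizers, which proves (i). Finally, $u$ is supported on $T$, so~\eqref{eq:basic} and~\eqref{eq:curv} give $\varepsilon_0\|u\|_1^2\le R\varepsilon\|u\|_1$. This proves (ii).
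\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:se}}\label{sec:thm}

It remains to show that $\varepsilon$ is small.

\subsection{Auxiliary Lemmas}

The first lemma is the classical Marcinkiewicz--Zygmund inequality for martingales, with a crude constant that makes its proof immediate; see~\cite{Rio} for the constant $p-1$. It applies in particular to sums of independent centered variables.

\begin{lemma}\label{lem:mart}
If $p\ge4$ is an even integer and $D_1,\dots,D_N\in L^p$ are martingale differences, then
\[
\Big\|\sum_{i=1}^ND_i\Big\|_{L^p}^2\le2^p\sum_{i=1}^N\|D_i\|_{L^p}^2.
\]
\end{lemma}

See Appendix~\ref{app:mart} for the proof. The second lemma comes from a moment bound for quadratic forms of the kind proved by Whittle~\cite{Whi}. We derive it in Appendix~\ref{app:gram} by the usual martingale decomposition, as in~\cite{BS}.

\begin{lemma}\label{lem:gram}
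Under Assumptions~\ref{ass:signal} and~\ref{ass:design}, we have $\E\varepsilon^6\le Cd^2/n^3$ for $W\in\{Z,G\}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Lemma~\ref{lem:gram} and Markov's inequality give $\mathbb P(\varepsilon>\varepsilon_0)\le Cd^2/n^3$. If $\varepsilon\le\varepsilon_0$, then by Proposition~\ref{prop:det}(i) the lasso objective has a unique minimizer over $\R^d$, supported on $T\subseteq S$. This vector is feasible for~\eqref{eq:oracle}, so it is also the unique solution of~\eqref{eq:oracle}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:se}}

\begin{proof}
Proposition~\ref{prop:det}(ii) and Lemma~\ref{lem:gram} give~\eqref{eq:l1}. Put $u\coloneqq\hat\beta(W)-\bdet$ and $h\coloneqq\beta^\star-\bdet$. Since $\|h\|_2\le C$ by~\eqref{eq:detbounds}, we obtain from~\eqref{eq:l1} that
\[
\E\Big|\|\hat\beta(W)-\beta^\star\|_2^2-\|h\|_2^2\Big|\le2\|h\|_2\,\E\|u\|_1+\E\|u\|_1^2\le C(\rho+\rho^2).
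\]
The vector $h$ does not depend on $W$, so the triangle inequality gives~\eqref{eq:se}.

For the oracle, apply Proposition~\ref{prop:det}(ii) with $(X_S,\Sigma_{SS},\beta_S^\star)$ in place of $(X,\Sigma,\beta^\star)$. The lasso for these data is~\eqref{eq:oracle}, the deterministic solution is $\bdet_S$, and the error~\eqref{eq:eps} does not increase. No coordinate lies outside $S$, so Assumption~\ref{ass:dual} holds vacuously with $\eta=1/2$. Hence $\|\bora-\bdet\|_1\le C\varepsilon$, and both bounds follow as before.
\end{proof}

\section{Conclusion}

At a fixed penalty, the lasso with design $X=AZB$ can use, with high probability, only a bounded and deterministic set of coordinates. Its agreement with the oracle and the universality of its SE therefore follow from an entrywise law of large numbers. The sparsity that the proof needs is supplied by the penalty and does not have to be assumed of the signal.

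\appendix

\section{Proof of Lemma~\ref{lem:mart}}\label{app:mart}

\begin{proof}
Fix $i$ and put $Y\coloneqq\sum_{\ell<i}D_\ell$, $a\coloneqq\|Y\|_{L^p}$, and $b\coloneqq\|D_i\|_{L^p}$. Since $\E[Y^{p-1}D_i]=0$, the binomial theorem and H\"older's inequality give
\[
\E(Y+D_i)^p\le a^p+\sum_{r=2}^p\binom pr a^{p-r}b^r\le a^p+2^p\big(a^{p-2}b^2+b^p\big)\le\big(a^2+2^pb^2\big)^{p/2}.
\]
Thus $\|Y+D_i\|_{L^p}^2\le a^2+2^pb^2$, and the claim follows by induction on $i$.
\end{proof}

\section{Proof of Lemma~\ref{lem:gram}}\label{app:gram}

\begin{proof}
Since $\E[W^\top A^\top AW]=\tr(A^\top A)I_d$, we have $\E[\frac1nX^\top X]=\Sigma$. The noise is centered and independent of $W$, so $\varepsilon$ is the largest deviation of an entry of $\frac1n[X\ y]^\top[X\ y]$ from its mean.

Let $M\coloneqq[A\ I_n]$ and $H\coloneqq M^\top M$, so that $\|H\|_\op\le C_A^2+1$. Each column of $[X\ y]$ has the form $MU$, where $U\in\R^{2n}$ is $(WBe_j,0)$ or $(WB\beta^\star,\xi)$. Take two columns $MU$ and $MV$, possibly equal. The pair $(U_i,V_i)$ depends only on row $i$ of $W$ if $i\le n$, and only on $\xi_{i-n}$ if $i>n$. These pairs are therefore independent and centered. Moreover $\|U_i\|_{L^{12}},\|V_i\|_{L^{12}}\le C$. This is clear for $i>n$, and for $i\le n$ it follows from Lemma~\ref{lem:mart}, because $\|Be_j\|_2\le C_B$ and $\|B\beta^\star\|_2\le C_B\alpha$.

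The inner product of the two columns is $U^\top HV$, and $U^\top HV-\E[U^\top HV]$ is the sum of the $2n$ martingale differences
\[
D_i\coloneqq H_{ii}\big(U_iV_i-\E[U_iV_i]\big)+U_i\sum_{\ell<i}H_{i\ell}V_\ell+V_i\sum_{\ell<i}H_{i\ell}U_\ell.
\]
As $\sum_\ell H_{i\ell}^2\le\|H\|_\op^2$, Lemma~\ref{lem:mart} bounds both inner sums by $C$ in $L^{12}$. The Cauchy--Schwarz inequality then gives $\|D_i\|_{L^6}\le C$, and Lemma~\ref{lem:mart} with $p=6$ gives $\E\big(\frac1n\sum_iD_i\big)^6\le C/n^3$. Summing over the $(d+1)^2$ pairs of columns yields $\E\varepsilon^6\le Cd^2/n^3$.
\end{proof}

\end{document}
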